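\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\algrenewcommand\algorithmicensure{\textbf{Output:}}

\newcommand{\cR}{\mathcal{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}

\title{A Short Proof of the Residual Recurrence for Mixed Precision\\
Newton Refinement of Continuous-Time Algebraic Riccati Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the residual recurrence of Zhang and Zhou for mixed precision Newton refinement of continuous-time algebraic Riccati equations (CAREs). The setting is theirs: a stable closed-loop matrix, backward stable factorizations and inner solves, a conditioning threshold for the Lyapunov operator, and small unit roundoffs, truncation tolerances and loss of semidefiniteness. The original proof rests on error bounds for two factor decompositions, which are adapted from an analysis of Benner and Liu. We replace that analysis by a single lemma. Both decompositions compute projections onto the positive semidefinite cone, and this projection does not amplify backward errors. The proof also makes explicit the factor hidden in the first-order inequality. One term is multiplied by at most the fourth root of the number of columns of the residual factor, and an example shows that no absolute constant can take its place in the standard floating point model.
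\end{abstract}

\section{Introduction}
This paper concerns low-rank approximations $X\approx ZZ^T$ to the stabilizing solution of the CARE
\begin{equation}\label{care}
\cR(X):=A^TX+XA-XBB^TX+C^TC=0,
\end{equation}
with $A\in\mathbb{R}^{n\times n}$, $B\in\mathbb{R}^{n\times m}$, $C\in\mathbb{R}^{p\times n}$ and $m,p\ll n$. A Newton step for \eqref{care} requires the solution of a Lyapunov equation. The effect of solving this equation inexactly is studied in \cite{FHS,BHSW}.

A natural source of inexactness is low precision arithmetic. Benner et al.\ \cite{BDERS} combined Newton refinement with mixed precision for CAREs, and Benner and Liu \cite{BL} analyzed the rounding errors of low-rank refinement for Lyapunov equations. Zhang and Zhou \cite{ZZ} developed a factored refinement framework for large sparse CAREs. Their main theorem \cite[Theorem 3.4]{ZZ} bounds the new residual by a linear term and a quadratic term in the old residual, plus an accuracy floor.

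Most of the work behind that theorem lies in \cite[Lemma 3.3]{ZZ}, which bounds the errors made in decomposing the residual and in updating the solution factor. The lemma is stated there without proof, as an adaptation of \cite{BL}. The analysis in \cite[Section 2.3]{BL} follows the computation stage by stage. It estimates the singular values of the computed basis and the norms of the computed triangular factor and core matrix, and then compares exact and computed eigenvalues by Weyl's inequality. The residual decomposition alone takes more than fifteen numbered formulas.

We prove the theorem directly from the textbook error bounds for matrix multiplication, QR factorization and the symmetric eigenproblem. The paper makes two contributions.
\begin{itemize}
\item \textbf{One lemma for both decompositions:}
The two residual factors and the updated solution factor are outputs of the same routine. Up to truncation and a small error in the final product, this routine returns the exact positive semidefinite part of a nearby matrix. Taking that part is nonexpansive, so there is no need to compare individual eigenvalues, or to ask which of them change sign or cross a threshold under rounding. The recurrence follows by applying the lemma three times.
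\item \textbf{An explicit form of the first-order inequality:}
The recurrence in \cite{ZZ} is asserted up to higher order terms and an unspecified modest factor. Under explicit smallness conditions, our proof drops no terms and identifies this factor. It involves a number $\chi_k\le q_k^{1/4}$, where $q_k$ is the number of columns of the residual factor. In the standard floating point model this dependence on $q_k$ is unavoidable.
\end{itemize}

The device of regarding an approximate semidefinite projection as the exact projection of a nearby matrix is taken from Goulart, Nakatsukasa and Rontsis \cite{GNR}, who apply it to approximate eigenpairs. Benner and Liu \cite{BL} already describe the solution update as a projection, and they measure the QR error on the reconstructed product, as we do. The elementary last step of our proof, which treats the inner solve and expands $\cR$, is that of \cite{ZZ} in condensed form. No error bound from these three papers is used.

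Section 2 writes a refinement step in terms of projections. Section 3 contains the complete proof. Section 4, on which the proof does not depend, shows that $\chi_k$ is needed, and Section 5 gives conclusions.

\section{The Refinement Framework in Projection Form}
For a symmetric matrix $S$, let $S_+$ be obtained by setting its negative eigenvalues to zero, and put $S_-=(-S)_+$. Then $S=S_+-S_-$ and $S_+S_-=0$. The matrix $S_+$ is the projection of $S$ onto the positive semidefinite cone in the Frobenius norm \cite{H88}. We use the classical inequality
\begin{equation}\label{nonexp}
\|\wt S_+-S_+\|_F\le\|\wt S-S\|_F
\end{equation}
for symmetric $S$ and $\wt S$. It follows from the expansion
\[
\|\wt S-S\|_F^2=\|\wt S_+-S_+\|_F^2+\|\wt S_--S_-\|_F^2
+2\operatorname{tr}(\wt S_+S_-)+2\operatorname{tr}(S_+\wt S_-),
\]
because a product of two positive semidefinite matrices has nonnegative trace.

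When $S=FMF^T$ is given in factored form, Algorithm \ref{alg} computes a truncated factor of $S_+$. A subscript $J$ selects the columns, or the diagonal entries, indexed by $J$.

\begin{algorithm}[htbp]
\caption{Factor of the Positive Semidefinite Part}\label{alg}
\begin{algorithmic}[1]
\Require $F\in\mathbb{R}^{n\times q}$ with $q\le n$, a symmetric signed permutation matrix $M$, a relative tolerance $\eta>0$;
\State Compute a thin Householder QR factorization $F=UT$;
\State Form the symmetric matrix $H=TMT^T$ and diagonalize it, $H=Q\Lambda Q^T$;
\State Select $J=\{j:\lambda_j\ge\eta\|\Lambda\|_2\}$;
\Ensure $\Phi_\eta(F,M)=UQ_J\Lambda_J^{1/2}$.
\end{algorithmic}
\end{algorithm}

Hats mark computed quantities. Let $\wh Z_k\in\mathbb{R}^{n\times r_k}$ be the current factor, and set
\[
\wh X_k=\wh Z_k\wh Z_k^T,\qquad A_k=A-BB^T\wh X_k,\qquad \cL_k(Y)=A_k^TY+YA_k .
\]
The exact residual of $\wh X_k$ is $R_k:=\cR(\wh X_k)=F_kM_kF_k^T$, where
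\[
F_k=[\wh Z_k,\ A^T\wh Z_k,\ \wh Z_k(\wh Z_k^TB),\ C^T],\qquad
M_k=\operatorname{diag}\left(\begin{bmatrix}0&I_{r_k}\\ I_{r_k}&0\end{bmatrix},-I_m,I_p\right).
\]
One step of \cite[Framework 2.3]{ZZ} consists of the following operations.
\begin{enumerate}
\item In precision $u_r$, form $F_k$ and evaluate $\Phi_{\eta_r}(F_k,\pm M_k)$, obtaining $\wh C_k^\pm$.
\item In precision $u_s\ge u_r,u_c$, solve $\cL_k(X^\pm)=-\wh C_k^\pm(\wh C_k^\pm)^T$, obtaining factors $\wh Z_k^\pm\in\mathbb{R}^{n\times r_k^\pm}$.
\item In precision $u_c$, evaluate $\Phi_{\eta_s}(G_k,N_k)$, obtaining $\wh Z_{k+1}$. Here
\[
G_k=[\wh Z_k,\wh Z_k^+,\wh Z_k^-],\qquad N_k=\operatorname{diag}(I_{r_k},I_{r_k^+},-I_{r_k^-}).
\]
\end{enumerate}
The two calls in the first operation share their QR factorization and eigendecomposition, since negating $M$ only negates $H$ and $\Lambda$. Together they are \cite[Algorithm 2.1]{ZZ}, and the third operation is \cite[Algorithm 2.2]{ZZ}. As there, the factors are tall: $q_k=2r_k+m+p$ and $s_k=r_k+r_k^++r_k^-$ do not exceed $n$.

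\section{Rounding Error Analysis}
We work in the standard model, in which each operation in precision $u$ has a relative error of modulus at most $u$. Put $\gamma_j=ju/(1-ju)$ and $\wt\gamma_n=cnu/(1-cnu)$, where $cnu<1$ is understood. A superscript $r$ or $c$ selects $u=u_r$ or $u=u_c$. The symbol $\cO(x)$ denotes a quantity bounded by $x$ times a constant that is independent of the data, the dimensions and the precisions. As usual, the integer $c$ is fixed large enough to absorb such constants.

We rely on three standard properties of the computational kernels.
\begin{itemize}
\item[(K1)] A matrix product $P_1P_2$ with inner dimension $j$ is computed with componentwise error at most $\gamma_j|P_1||P_2|$ \cite[Section 3.5]{H02}.
\item[(K2)] If $\wh U,\wh T$ are the computed thin Householder QR factors of $\wh F\in\mathbb{R}^{n\times q}$, then there is a matrix $U$ with orthonormal columns such that \cite[Theorem 19.4 and (19.13)]{H02}
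\[
\|U\wh T-\wh F\|_F=\cO(nqu)\|\wh F\|_F,\qquad \|\wh U-U\|_F=\cO(nq^{3/2}u).
\]
\item[(K3)] The symmetric eigensolver is backward stable \cite[Section 4.7.1]{LUG}. If it returns $\wh Q,\wh\Lambda$ for $\wh H\in\mathbb{R}^{q\times q}$, then there is an orthogonal $Q$ such that
\[
\|Q\wh\Lambda Q^T-\wh H\|_F=\cO(q^2u)\|\wh H\|_F,\qquad \|\wh Q-Q\|_F=\cO(q^{5/2}u).
\]
\end{itemize}
The growth in $q$ is left unspecified in \cite{LUG}, so the powers in (K3) are part of our model. They are those of (K2) for a square matrix, and they allow a larger backward error than the $\cO(qu)$ assumed in \cite[(2.25)]{BL}.

Following \cite[Assumption 3.1]{ZZ}, we regard stored factors as exact data and define
\[
\wh R_k=\wh C_k^+(\wh C_k^+)^T-\wh C_k^-(\wh C_k^-)^T,\qquad
Y_k=\wh Z_k^+(\wh Z_k^+)^T-\wh Z_k^-(\wh Z_k^-)^T,
\]
and $S_k=\wh X_k+Y_k=G_kN_kG_k^T$. We write $\|\cL_k\|_F$ for the operator norm induced by the Frobenius norm (any larger norm would also do), and $\kappa_F(\cL_k)=\|\cL_k\|_F\|\cL_k^{-1}\|_F$. The inner solver, including the conversion of its input to precision $u_s$, is subject to the condition of \cite[Assumption 3.2]{ZZ}.

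\begin{assumption}\label{ass}
For some $d_1,d_2\ge0$, the matrix $W_k=\cL_k(Y_k)+\wh R_k$ satisfies
\[
\|W_k\|_F\le u_s\bigl(d_1\|\cL_k\|_F\|Y_k\|_F+d_2\|\wh R_k\|_F\bigr).
\]
\end{assumption}

The recurrence is expressed through the ratios
\begin{gather*}
b_1=\frac{\||A^T||\wh Z_k|\|_F+\||\wh Z_k||\wh Z_k^T||B|\|_F}{\|F_k\|_F},\\
b_2=\frac{\|F_kF_k^T\|_F}{\|R_k\|_F},\qquad
b_3=\frac{\|G_kG_k^T\|_F}{\|S_k\|_F},\qquad
\eta_n=\frac{\|(S_k)_-\|_F}{\|S_k\|_F},
\end{gather*}
whose denominators are taken to be nonzero. In \cite{ZZ} the last three are written with the exact triangular factors of $F_k$ and $G_k$, which gives the same numbers by orthogonal invariance. With $m_k=4\max\{m,p,r_k\}\ge q_k$ and $p_k=3\max\{r_k,r_k^+,r_k^-\}\ge s_k$, the coefficients of \cite{ZZ} are
\begin{equation}\label{ab}
\begin{aligned}
\bar\alpha_k&=2\sqrt{m_k}\,\eta_r+\bigl(2b_1b_2+(4b_2+2)m_k^{3/2}\bigr)\wt\gamma_n^r,\\
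\beta_k&=2\sqrt{p_k}\,\eta_s+\eta_n+(4b_3+2)p_k^{3/2}\wt\gamma_n^c .
\end{aligned}
\end{equation}
The analysis in \cite{ZZ} is of first order in the unit roundoffs and tolerances, and assumes $\eta_n\ll1$. All that we need from this regime is
\begin{equation}\label{small}
\sqrt{m_k}\,\eta_r\le1,\qquad \sqrt{m_k}\,(b_1+m_k)\wt\gamma_n^r\le1,\qquad \beta_k\le\tfrac12 .
\end{equation}
These inequalities hold once $u_r,u_c,\eta_r,\eta_s,\eta_n$ are small enough, so they do not restrict a first-order statement.

Finally, for a matrix $F$ with $q$ columns, writing the norms in terms of singular values and using the Cauchy--Schwarz inequality gives
\begin{equation}\label{norms}
\|F\|_2^2\le\|FF^T\|_F,\qquad \|F\|_F^2\le\sqrt q\,\|FF^T\|_F .
\end{equation}
In particular,
\[
\chi_k:=\frac{\|F_k\|_2\|F_k\|_F}{\|F_kF_k^T\|_F}\le q_k^{1/4}.
\]

The following lemma covers all three calls of Algorithm \ref{alg}.

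\begin{lemma}\label{lem}
Let $S=FMF^T$, and let $\wh Z$ be the output of Algorithm \ref{alg} run in precision $u$ on $(\wh F,M,\eta)$, with kernels satisfying \textup{(K1)--(K3)}. Suppose that $\phi:=\|\wh F-F\|_F\le\|F\|_2$, $q^{3/2}\wt\gamma_n\le1$ and $\sqrt q\,\eta\le1$. Then
\[
\|\wh Z\wh Z^T-S_+\|_F\le\sqrt q\,\eta\|S\|_F+\cO(\delta),\qquad
\delta:=\phi\|F\|_2+nq^{3/2}u\,\|FF^T\|_F .
\]
\end{lemma}

\begin{proof}
Put $\varepsilon=nq^{3/2}u\le1$. Take $U$ and $Q$ from (K2) and (K3), and set
\[
\Delta F=U\wh T-F,\qquad \Delta H=Q\wh\Lambda Q^T-\wh TM\wh T^T .
\]
By (K2), $\|\Delta F\|_F\le\phi+\cO(nqu)\|F\|_F$, which is $\cO(\|F\|_2)$ because $\|F\|_F\le\sqrt q\|F\|_2$. Hence $\|\wh T\|_F=\cO(\|F\|_F)$. Multiplication by $M$ is exact, so (K1) and (K3) give $\|\Delta H\|_F=\cO(q^2u)\|F\|_F^2$. The matrix $V=UQ$ has orthonormal columns, and
\[
\wt S:=V\wh\Lambda V^T=(F+\Delta F)M(F+\Delta F)^T+U\Delta HU^T .
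\]
Using $\|M\|_2=1$, $q\le n$ and \eqref{norms}, we get
\begin{equation}\label{back}
\|\wt S-S\|_F\le(2\|F\|_2+\|\Delta F\|_2)\|\Delta F\|_F+\|\Delta H\|_F
=\cO\bigl(\phi\|F\|_2+nqu\|F\|_F^2\bigr)=\cO(\delta).
\end{equation}

The output has the form $\wh Z=(V_J+\Delta V)\wh\Lambda_J^{1/2}$ with $\|\Delta V\|_F=\cO(\varepsilon)$. Indeed, $\|\wh U\wh Q-V\|_F=\cO(\varepsilon)$ by (K2) and (K3), while the product, square roots and column scaling contribute at most $\gamma_{q+2}\|\wh U\|_F\|\wh Q\|_F=\cO(q^2u)$ to $\|\Delta V\|_F$. Moreover, $V_J\wh\Lambda_JV_J^T$ arises from $\wt S_+$ by deleting at most $q$ eigenvalues, none larger than $\eta\|\wh\Lambda\|_2$. By \eqref{nonexp} and \eqref{back},
\begin{align*}
\|\wh Z\wh Z^T-S_+\|_F
&\le\|\wh Z\wh Z^T-V_J\wh\Lambda_JV_J^T\|_F+\|V_J\wh\Lambda_JV_J^T-\wt S_+\|_F+\|\wt S_+-S_+\|_F\\
&\le\cO(\varepsilon)\|\wh\Lambda\|_2+\sqrt q\,\eta\|\wh\Lambda\|_2+\cO(\delta).
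\end{align*}
The claim follows, since $\|\wh\Lambda\|_2=\|\wt S\|_2\le\|S\|_2+\cO(\delta)$ and $\varepsilon\|S\|_2\le\varepsilon\|F\|_2^2\le\delta$.
\end{proof}

We can now prove \cite[Theorem 3.4]{ZZ}, with a precise meaning attached to its symbol $\lesssim$.

\begin{theorem}\label{thm}
Consider a refinement step with kernels satisfying \textup{(K1)--(K3)}, in the regime \eqref{small}. Suppose that $A_k$ is stable, that Assumption \ref{ass} holds, and that $d_1\kappa_F(\cL_k)u_s<1$. With $\bar\alpha_k$ and $\beta_k$ from \eqref{ab}, set
\begin{align*}
c_1&=u_s\frac{d_1\kappa_F(\cL_k)+d_2}{1-u_sd_1\kappa_F(\cL_k)},
&\rho_k&=c_1(1+\bar\alpha_k)+\bar\alpha_k,\\
\mu_k&=2(1+c_1)^2(1+\bar\alpha_k)^2\|B\|_F^2\|\cL_k^{-1}\|_F^2,
&\nu_k&=2\beta_k^2\|B\|_F^2 .
\end{align*}
Then
\begin{equation}\label{rec}
\|R_{k+1}\|_F\lesssim\rho_k\|R_k\|_F+\mu_k\|R_k\|_F^2
+\beta_k\|\cL_k\|_F\|\wh X_{k+1}\|_F+\nu_k\|\wh X_{k+1}\|_F^2 ,
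\end{equation}
in the following sense: \eqref{rec} holds with $\le$ when $b_1$ is multiplied by $\chi_k$ in $\bar\alpha_k$, and $\beta_k$ is multiplied by $(1-\beta_k)^{-1}$.
\end{theorem}

\begin{proof}
Let $\alpha$ and $\beta$ denote $\bar\alpha_k$ and $\beta_k$ after these two multiplications.

By (K1) and \eqref{small}, $F_k$ is formed with an error $\phi\le\gamma_{2n}^rb_1\|F_k\|_F\le\|F_k\|_2$. Thus Lemma \ref{lem} applies to $(F_k,\pm M_k)$, with $\delta=\cO(nu_r)(\chi_kb_1+m_k^{3/2})b_2\|R_k\|_F$. Since $R_k=(R_k)_+-(-R_k)_+$, adding the two bounds gives
\begin{equation}\label{eR}
\|\wh R_k-R_k\|_F\le\alpha\|R_k\|_F,\qquad\text{and so}\qquad \|\wh R_k\|_F\le(1+\alpha)\|R_k\|_F .
\end{equation}
As $\beta_k\le\frac12$, the lemma also applies to $(G_k,N_k)$, with $\phi=0$. For $E_k=\wh X_{k+1}-S_k$ it yields
\[
\|E_k\|_F\le\|\wh X_{k+1}-(S_k)_+\|_F+\|(S_k)_-\|_F
\le\beta_k\|S_k\|_F\le\beta_k\bigl(\|\wh X_{k+1}\|_F+\|E_k\|_F\bigr),
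\]
and therefore
\begin{equation}\label{eE}
\|E_k\|_F\le\beta\|\wh X_{k+1}\|_F .
\end{equation}

Stability of $A_k$ makes $\cL_k$ invertible, so $\|Y_k\|_F\le\|\cL_k^{-1}\|_F(\|W_k\|_F+\|\wh R_k\|_F)$. Inserting this in Assumption \ref{ass} and solving for $\|W_k\|_F$, we find
\begin{equation}\label{eW}
\|W_k\|_F\le c_1\|\wh R_k\|_F,\qquad \|Y_k\|_F\le(1+c_1)\|\cL_k^{-1}\|_F\|\wh R_k\|_F .
\end{equation}
For symmetric $D$ we have $\cR(\wh X_k+D)=R_k+\cL_k(D)-DBB^TD$. With $D=Y_k+E_k$ this reads
\[
R_{k+1}=W_k+(R_k-\wh R_k)+\cL_k(E_k)-DBB^TD .
\]
The last term has norm at most $2\|B\|_F^2(\|Y_k\|_F^2+\|E_k\|_F^2)$. Taking norms and substituting \eqref{eR}--\eqref{eW} gives \eqref{rec}.
\end{proof}

The two multipliers in Theorem \ref{thm} correspond to the two things that $\lesssim$ suppresses in \cite{ZZ}. The multiplier $(1-\beta_k)^{-1}$ changes only terms of higher order. The multiplier $\chi_k$ is the modest factor, and it is at most $4$ when $q_k\le256$. If $b_1\le m_k^{5/4}$, then $\chi_kb_1\le m_k^{3/2}$, and $\chi_k$ can be absorbed into the constant $c$ of the neighbouring term in \eqref{ab}. Note also that \eqref{small} puts no condition on $b_2$, which becomes large as the residual decreases.

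\section{Sharpness Analysis}
It is not specified in \cite{ZZ} whether the factor hidden in $\lesssim$ may depend on the dimensions, as the constants $d_1$ and $d_2$ do. The related estimate \cite[(2.22)]{BL} has an explicit factor $\sqrt{\operatorname{rank}F}$ in front of $b_1b_2$. The next example shows that the hidden factor in \eqref{rec} must be allowed to grow like $q_k^{1/4}$. It concerns the standard model, so the rounding errors may be chosen freely within their bounds.

\begin{example}
Fix an integer $t\ge2$ and an even integer $\ell\ge4t^4$, and put $n=\ell+t^4$ and $K=t^7$. Let $z=\ell^{-1/2}(e_1+\dots+e_\ell)$, and let $v$ be $z$ with the signs of entries $\ell/2+1,\dots,\ell$ reversed. For small $\tau>0$, take
\begin{gather*}
\wh Z_k=Z=[z,\ e_{\ell+1}/t,\ \dots,\ e_n/t],\qquad A=-I+Kvz^T,\qquad B=0\in\mathbb{R}^{n},\qquad C=\sqrt{2+\tau}\,Z^T,\\
u_s=\tau,\qquad u_r=\tau^{3/2},\qquad u_c=\eta_r=\eta_s=\tau^2 .
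\end{gather*}
\end{example}

Since $v^TZ=0$, the matrix $A$ is stable and $A^TZ=-Z$. The solution of \eqref{care} is $(1+\tau/2)ZZ^T$, so $\wh X_k$ is accurate to precision $u_s$. Furthermore,
\[
R_k=\tau ZZ^T,\qquad F_kF_k^T=(4+\tau)ZZ^T,\qquad \|ZZ^T\|_F=\sqrt2,\qquad \|Z\|_F^2=1+t^2 .
\]

Evaluate entry $i\le\ell$ of $A^Tz$ by recursive summation. For $j\le\ell$, the $j$th exact partial sum is at least $z_i(K\min\{j,\ell-j\}/\ell-1)$. Give each of the additions $j=2,\dots,\ell$ the same relative error $\theta$. The error in the result is then a polynomial in $\theta$ that vanishes at $0$. Its derivative there is the total of these partial sums, which is at least
\[
z_i(K\ell/4-K/\ell-\ell)>z_iK\ell/8 .
\]
For small $\tau$, some $\theta\in(0,u_r)$ therefore produces the error $\omega z_i$, where $\omega=K\ell u_r/8$. Make this choice for every $i\le\ell$, and let all other computations be exact. Then (K1)--(K3) hold, as does Assumption \ref{ass} for any fixed $d_1,d_2\ge0$.

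The computed value of $A^Tz$ is $(\omega-1)z$. For small $\tau$ the truncations discard only zero eigenvalues, so
\[
\wh R_k=\tau ZZ^T+2\omega zz^T,\qquad Y_k=\tfrac12\wh R_k,\qquad R_{k+1}=R_k-\wh R_k=-2\omega zz^T .
\]
The left side of \eqref{rec} is thus $2\omega\ge t^7nu_r/5$.

On the right side, $\mu_k=\nu_k=\eta_n=0$ and $b_3=1$. As $\tau\to0$, all hypotheses of Theorem \ref{thm} are met, $c_1$ and $\bar\alpha_k$ tend to zero, and both $c_1\|R_k\|_F$ and $\beta_k$ are $o(u_r)$. Hence the right side equals $(1+o(1))\bar\alpha_k\|R_k\|_F+o(u_r)$. From $|A^T|\le I+Kzz^T$ we get
\[
b_1\le\frac{K+\|Z\|_F}{2\|Z\|_F}\le t^6 .
\]
Also $m_k=4(t^4+1)$ and $b_2\|R_k\|_F=(4+\tau)\sqrt2$. For small $\tau$ the right side of \eqref{rec} is therefore $\cO(t^6nu_r)$.

The ratio of the two sides is at least a constant multiple of $t$, whereas $q_k=3t^4+4$ and $\chi_k=\sqrt{(1+t^2)/2}$. So, within the standard model, \eqref{rec} is false if its hidden factor is read as an absolute constant, and the factor in Theorem \ref{thm} has the right order in this example.

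\section{Conclusions}
A refinement step in the framework of Zhang and Zhou consists of three semidefinite projections and an inexact Lyapunov correction. One backward error estimate, together with the nonexpansiveness of the projection, controls all three projections. Under the hypotheses of the original theorem, this gives a short and complete proof of the residual recurrence. It also identifies the hidden factor $\chi_k\le q_k^{1/4}$, which cannot be replaced by an absolute constant in the standard model. Since Lemma \ref{lem} does not involve the Riccati operator, it applies equally to the Cholesky-type residual and update routines for Lyapunov equations in \cite{BL}.

\begin{thebibliography}{9}

\bibitem{LUG}
{\sc E.~Anderson et al.}, {\em LAPACK Users' Guide}, 3rd ed., SIAM, Philadelphia, 1999.

\bibitem{BDERS}
{\sc P.~Benner, E.~Dufrechou, P.~Ezzatti, A.~Rem\'on, and J.~Saak}, {\em A GPU-aware mixed-precision solver for low-rank algebraic Riccati equations}, Concurrency and Computation: Practice and Experience, 31 (2019), e4462.

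\bibitem{BHSW}
{\sc P.~Benner, M.~Heinkenschloss, J.~Saak, and H.~K. Weichelt}, {\em An inexact low-rank Newton--ADI method for large-scale algebraic Riccati equations}, Applied Numerical Mathematics, 108 (2016), pp.~125--142.

\bibitem{BL}
{\sc P.~Benner and X.~Liu}, {\em Mixed-precision iterative refinement for low-rank Lyapunov equations}, 2025, arXiv:2510.02126. Cited from the version of October 30, 2026.

\bibitem{FHS}
{\sc F.~Feitzinger, T.~Hylla, and E.~W. Sachs}, {\em Inexact Kleinman--Newton method for Riccati equations}, SIAM Journal on Matrix Analysis and Applications, 31 (2009), pp.~272--288.

\bibitem{GNR}
{\sc P.~J. Goulart, Y.~Nakatsukasa, and N.~Rontsis}, {\em Accuracy of approximate projection to the semidefinite cone}, 2019, arXiv:1908.01606.

\bibitem{H88}
{\sc N.~J. Higham}, {\em Computing a nearest symmetric positive semidefinite matrix}, Linear Algebra and its Applications, 103 (1988), pp.~103--118.

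\bibitem{H02}
{\sc N.~J. Higham}, {\em Accuracy and Stability of Numerical Algorithms}, 2nd ed., SIAM, Philadelphia, 2002.

\bibitem{ZZ}
{\sc J.~Zhang and Y.~Zhou}, {\em Newton-based mixed precision iterative refinement for large-scale sparse continuous-time algebraic Riccati equations}, 2026, arXiv:2607.14742.

\end{thebibliography}
\end{document}
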